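# Cold-start logconcave sampling with almost linearly many first-order queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension exponent of cold-start sampling from a centered isotropic logconcave law $\pi(\mathrm dx)\propto e^{-V(x)}\,\mathrm dx$ in the first-order oracle model. Under the usual ground-set normalization, and for every $\delta>0$, a sample within total variation $\varepsilon$ of $\pi$ can be generated with

$$O_\delta\big(d\,(d/\varepsilon)^{\delta}\big)$$

expected queries. No smoothness is assumed, and for a convex body the oracle is a separation oracle. A rotated cube requires $\Omega(d/\log d)$ queries, so the exponent one is optimal. With an evaluation or membership oracle the algorithm uses $O_\delta(d^2(d/\varepsilon)^\delta)$ queries. This improves the $\widetilde O(d^{2.5})$ bound of Gaussian annealing and reaches the exponent known from a warm start.

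The main step replaces the $\sqrt d$ phases of annealing by a number of phases that does not depend on the dimension. Each phase is one draw from a product of copies of $\pi$, reweighted by a Gaussian of variance $(d/\varepsilon)^{O(\delta)}$. A Hilbert–Schmidt covariance estimate shows that such a draw contracts every concentrated error of mean zero, and a moment-matching construction removes the mean. Each draw is implemented from a cold start by a bouncing trajectory.

**Note.** This paper was written by an AI system, with [10] as its starting point.

## 1 Introduction

A convex function on $\mathbb R^d$ can be minimized with $\widetilde O(d)$ first-order queries or $\widetilde O(d^2)$ evaluations [18]. We ask whether a logconcave law in isotropic position can be sampled at the same cost when no initial sample is supplied. In the evaluation model the obstacle is the initialization: from a warm start, $\widetilde O(d^2)$ queries suffice [16].

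Since the work of Dyer, Frieze, and Kannan [7], warm starts have been produced by passing through a sequence of overlapping laws. Simulated annealing [20] and Gaussian cooling [6] led to a cubic bound, which Kook and Vempala reduced to $\widetilde O(d^{2.75})$ for isotropic targets [14]. The manuscript [10] and a subsequent paper of Kook and Vempala [15] obtained $\widetilde O(d^{2.5})$. Both show that the heat capacity $\operatorname{Var}_{\pi_\beta}|X|^2$ of the tilts $\pi_\beta\propto e^{-\beta|x|^2/2}\pi$ stays $\widetilde O(d)$.

That estimate is sharp. Even for a Gaussian target, a sequence of mutually warm tilts from $\beta=1$ to $\beta=0$ has order $\sqrt d$ members. Kook and Vempala raise the possibility that $d^{2.5}$ is optimal [15]. In the first-order model, the same schedule would cost $d^{1.5}$ even with a warm-start sampler of linear cost.

Long steps are difficult because the largest covariance eigenvalue can grow polynomially under a tilt [9, 14]. The proofs in [10, 15] avoid this by controlling the Hilbert–Schmidt norm of the covariance, and they use that control to choose a step size. We use a Hilbert–Schmidt estimate for a different purpose. It shows that the only error surviving a long step is a deterministic translation. The assumption that $\pi$ is centered then allows the translation to be removed.

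### 1.1 Results

The potential $V$ equals a finite convex function on a closed convex set and is $+\infty$ outside that set. An *evaluation query* returns $V(x)$. A *first-order query* also returns a subgradient if $V(x)<\infty$, and a separating hyperplane otherwise. For the uniform law on a convex body these are membership and separation queries. We count queries and assume exact real arithmetic. The ground set is

$$L_{\pi,g}=\{x:V(x)-\min V\le 10d\}.$$

**Theorem 1.1** (Cold start). *Let $\delta>0$, $\varepsilon\in(0,1/2)$, and $r\in(0,1]$ be given. Suppose that $\pi\propto e^{-V}$ has mean zero, that $\operatorname{Cov}(\pi)\preceq I$, and that $B(0,r)\subseteq L_{\pi,g}$. There is an algorithm whose output is within total variation $\varepsilon$ of $\pi$ and which makes*

$$C_\delta\,\frac dr\Big(\frac d{r\varepsilon}\Big)^{\delta}$$

*first-order queries in expectation. With evaluation queries only, the bound is multiplied by $d$.*

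The setting of [10] is $\operatorname{Cov}(\pi)=I$ and $r=1$. There the first-order exponent cannot be lowered.

**Proposition 1.2** (Lower bound). *Sampling centered isotropic convex bodies containing $B(0,1)$ to total variation $1/10$ requires $\Omega(d/\log d)$ expected separation queries.*

Theorem 1.1 rests on a reduction that does not depend on the oracle model. For a logconcave law $\mu$, a matrix $P\succeq0$, and a vector $\theta$, define the *restricted Gaussian*

$$\mu_{P,\theta}(\mathrm dx)\propto \exp\big(\langle\theta,x\rangle-\tfrac12\langle Px,x\rangle\big)\,\mu(\mathrm dx).$$

Write $|x|_P^2=\langle Px,x\rangle$.

**Theorem 1.3** (Constantly many phases). *For every integer $N\ge1$ there is $C=C(N)$ with the following property. Let $\sigma\ge C$ and $d\le\sigma^N$, and let $\pi$ be a centered logconcave law on $\mathbb R^d$ with $\operatorname{Cov}(\pi)\preceq I$. Then $\pi$ can be sampled to total variation $C\sigma^{-N}$ using at most $C$ draws from laws $(\pi^{\otimes m})_{P,\theta}$, and no other access to $\pi$. Each draw satisfies*

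$$m\le C,\qquad \tfrac12\sigma^{-24/11}I\preceq P\preceq I,\qquad |\theta|_{P^{-1}}^2\le C(d+\log\sigma).$$

The other ingredient is Theorem 5.1. A special case is that a standard Gaussian restricted to a convex body containing $B(0,r)$, with $r\le1$, can be sampled from a cold start with $\widetilde O(d/r)$ separation queries.

### 1.2 Proof overview

One step of the proximal sampler [5, 17] adds noise $\sigma G$ to the current point and then draws from the resulting posterior. Couple an approximate input with an exact one. If the pair is concentrated and the difference has mean zero, we show that this step shrinks the difference by a power of $\sigma$ (Theorem 3.2). An ideal algorithm that subtracts the mean of its current law before every step therefore converges in a constant number of steps.

That mean is unknown, and estimating it would take about $d$ samples. One can cancel it exactly by adding $\sum_l a_l'Z^{(l)}$, where the $Z^{(l)}$ are independent copies of the current point and $\sum_l a_l'=-1$. We choose the coefficients so that, after Gaussian smoothing, the added term is indistinguishable from a *symmetric* logconcave noise. This noise is then treated as a new unknown, and the construction is repeated. After constantly many repetitions the last unknown is almost conditionally independent of everything asymmetric, and symmetry forces its mean to vanish. A recursion on the accuracy completes the reduction.

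To draw a restricted Gaussian, we follow harmonic motion and bounce off a soft wall. One second-derivative identity is used twice. With a Brenier potential as test function it contracts the entropy. With $|x|^2/2$ it bounds the number of bounces. Neither use needs a warm start.

Several ingredients come from earlier work.

- Differentiating the logarithm of the covariance along a tilt appears in [4, 15], and for the determinant in [10].
- Lemma 4.1 uses higher-order Stein kernels in the manner of Fathi [8].
- A recursion that handles unknown means inside added noise also underlies the $d^{o(1)}$-query sampler of [24] for smooth, well-conditioned potentials.
- The dynamics in Section 5 is the Boomerang sampler [1], a relative of the bouncy particle sampler [3]. Reflecting dynamics are also used for sampling in [19, 27].
- Pairing the velocity with a Brenier displacement to obtain entropy decay is an idea of Lu [21].

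**Organization.** Section 2 collects the inputs. Section 3 proves the contraction theorem, and Section 4 proves Theorem 1.3. Section 5 samples restricted Gaussians. Section 6 proves Theorem 1.1 and the lower bound.

## 2 Preliminaries and geometric inputs

We write $|\cdot|$ for the Euclidean norm, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and $\mathsf h$ for differential entropy. The letter $G$ denotes a standard Gaussian vector independent of everything introduced before it.

**Theorem 2.1** (Geometric inputs). *Let $Z$ be logconcave in $\mathbb R^n$ with covariance $\Sigma$. The following hold with a universal constant $C$.*

*(i) For locally Lipschitz $f$,*
$$\operatorname{Var}f(Z)\le C\|\Sigma\|_{\rm op}\,\mathbb E|\nabla f(Z)|^2,\qquad \mathbb E|f(Z)-\mathbb Ef(Z)|\le C\|\Sigma\|_{\rm op}^{1/2}\,\mathbb E|\nabla f(Z)|.$$

*(ii) $\mathsf h(Z)\ge\frac12\log\det\Sigma-Cn$.*

*(iii) If $\Sigma=I$ and $t\le 1/(C\log^2(en))$, then $\|\operatorname{Cov}(Z\mid Z+G/\sqrt t)\|_{\rm op}\le2$ with probability at least $1-e^{-1/(Ct)}$.*

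*(iv) If $Z$ has Poincaré constant $c$, then $\operatorname{Var}\mathbb E[f(Z)\mid Z+\sqrt s\,G]\le\frac{c}{c+s}\operatorname{Var}f(Z)$.*

Part (i) is the KLS theorem, due to Song and Zhang and to Bizeul, Klartag, and Lehec; see [2], and [23] for the equivalence of its two forms. Part (ii) follows from the slicing theorem [11]. Part (iii) is the covariance bound for stochastic localization [12]. Part (iv) is the contraction of $\chi^2$ under the heat flow [5, 13].

**Conventions for Sections 2–4.** Fix $N$, assume $d\le\sigma^N$, and put

$$\tau=\sigma^{12/11},\qquad \eta=\sigma^{-1/11},\qquad \beta=\sigma^{-8N-20},\qquad J=10N+20. \tag{1}$$

From now on $C$ may depend on $N$ and on the constants in the hypotheses at hand, but not on $d$, $\sigma$, or $\pi$. We take $\sigma$ larger than all such constants. Two laws are *close* if their total variation distance is at most $C\beta$.

We work with the smoothed law $\tilde\pi=\pi*N(0,I)$ and its powers $\mu=\tilde\pi^{\otimes m}$ on $\mathbb R^n$, where $n=md$ and $m\le C$. The law $\mu$ is centered, has covariance at most $2I$, and has a smooth convex potential with bounded Hessian. To draw from $\mu_{P,\theta}$, first draw $X$ from the restricted Gaussian of $\pi^{\otimes m}$ with parameters

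$$P(I+P)^{-1},\qquad (I+P)^{-1}\theta, \tag{2}$$

and then return a sample of $N\big((I+P)^{-1}(X+\theta),(I+P)^{-1}\big)$.

For $X\sim\mu$, call the law of $\theta=PX+P^{1/2}G$ *typical*. The conditional law of $X$ given this $\theta$ is $\mu_{P,\theta}$. For example, an observation $Y=AX+\sigma G$ corresponds to $P=A^\top A/\sigma^2$ and $\theta=A^\top Y/\sigma^2$. All observation matrices below have norm at most $C$ and $O(d)$ rows.

**Lemma 2.2** (Typical posteriors). *If $0\preceq P\preceq C\sigma^{-2}I$ and $\theta$ is typical, then $\operatorname{Cov}(\mu_{P,\theta})\preceq12I$ outside an event of probability at most $e^{-\sigma^2/C}$.*

*Proof.* Let $Z$ be the whitening of $X$, and let $\mathcal F$ be generated by $\theta$. As an observation of $Z$, the vector $\theta$ has precision at most $tI$, where $t=C\sigma^{-2}$. Add an independent observation that raises the precision to exactly $tI$, and call the enlarged $\sigma$-field $\mathcal F'$.

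By strong logconcavity, $\operatorname{Cov}(Z\mid\mathcal F')\preceq I/t$. Theorem 2.1(iii) and Markov's inequality then give $\mathbb E[\|\operatorname{Cov}(Z\mid\mathcal F')\|_{\rm op}\mid\mathcal F]\le3$ outside probability $t^{-1}e^{-1/(Ct)}$.

Let $\lambda=\|\operatorname{Cov}(Z\mid\mathcal F)\|_{\rm op}$. The added observation is less informative than $Z+G/\sqrt t$. Applying parts (i) and (iv) to a top eigenvector shows that the same conditional expectation is at least $\lambda/(1+Ct\lambda)$. Hence $\lambda\le6$. Undoing the whitening costs a factor of at most two. $\square$

A *seed* is a finite family of independent standard Gaussian vectors and Brownian motions. A random vector is *$L$-Lipschitz* if it is an $L$-Lipschitz function of a seed in the Cameron–Martin norm. Its law then has Poincaré constant at most $L^2$ and satisfies Gaussian concentration.

**Lemma 2.3** (Coupling of restricted Gaussians). *For $P\succ0$ there is a map $\mathsf R_P(\theta,\omega)$, defined on a seed $\omega$ and having law $\mu_{P,\theta}$, such that*

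$$|\mathsf R_P(\theta,\omega)-\mathsf R_P(\theta',\omega')|_P\le|\theta-\theta'|_{P^{-1}}+|\omega-\omega'|, \tag{3}$$

$$\mathbb E_\omega|\mathsf R_P(\theta,\omega)-\mathsf R_P(\theta',\omega)|_P^2\le\langle\theta-\theta',\,m(\theta)-m(\theta')\rangle. \tag{4}$$

*Here $m(\theta)$ is the mean of $\mu_{P,\theta}$.*

*Proof.* A linear change of variables reduces to $P=I$. Run the Langevin diffusion for $\mu_{I,\theta}$ from time $-\infty$, driven by $\sqrt2\,\omega$, and take its value at time zero. By convexity of the potential, the difference $\Delta$ of two solutions satisfies

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\Delta|^2\le-|\Delta|^2+\langle\theta-\theta',\Delta\rangle+\sqrt2\,\big\langle\tfrac{\mathrm d}{\mathrm dt}(\omega-\omega'),\Delta\big\rangle.$$

Grönwall's inequality gives the existence of the stationary solution and (3). For $\omega=\omega'$, taking expectations and using stationarity gives (4). $\square$

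This map is used only in the analysis, since any exact sampler gives an algorithm the same law. We omit $\omega$ from the notation. Each draw uses a fresh seed, and corresponding draws in two procedures under comparison share their seed.

## 3 Covariance stability and contraction

Throughout this section $\tau^{-2}I\preceq P\preceq C\sigma^{-2}I$. Let $m(\theta)$ and $\Sigma(\theta)=\nabla m(\theta)$ be the mean and covariance of $\mu_{P,\theta}$. Strong logconcavity gives $\Sigma(\theta)\preceq\tau^2I$.

The derivative of $\Sigma$ in direction $h$ is the third moment

$$\Sigma'[h]=\mathbb E\big[\langle h,X-m\rangle(X-m)(X-m)^\top\big].$$

For isotropic logconcave $Z$ and symmetric $M$, Theorem 2.1(i) gives $\operatorname{Var}\langle MZ,Z\rangle\le C\|M\|_{\rm HS}^2$. By Cauchy–Schwarz and duality,

$$\|\Sigma^{-1/2}\,\Sigma'[h]\,\Sigma^{-1/2}\|_{\rm HS}\le C|h|_\Sigma. \tag{5}$$

**Lemma 3.1** (Hilbert–Schmidt stability). *Suppose $\Sigma(\theta^*)\preceq12I$. Put $h=\theta-\theta^*$ and $p=\langle h,m(\theta)-m(\theta^*)\rangle$. Then*

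$$\|\Sigma(\theta)-\Sigma(\theta^*)\|_{\rm HS}^2\le C\tau^{7/2}p.$$

Integrating (5) directly gives $\tau^4p$. The improvement in the exponent is the source of all later contraction.

*Proof.* We split $\Sigma(\theta)$ at the eigenvalue $\tau$.

Let $\Sigma_s=\Sigma(\theta^*+sh)$, so that $p=\int_0^1|h|_{\Sigma_s}^2\,\mathrm ds$. In an eigenbasis of $\Sigma_s$, the entries of $\frac{\mathrm d}{\mathrm ds}\log\Sigma_s$ are those of $\frac{\mathrm d}{\mathrm ds}\Sigma_s$ multiplied by

$$\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\le(\lambda_i\lambda_j)^{-1/2}.$$

Thus (5) gives $\|\log\Sigma_1-\log\Sigma_0\|_{\rm HS}\le C\sqrt p$. The function $u\mapsto\min\{e^u,\tau\}$ is $\tau$-Lipschitz, and hence is $\tau$-Lipschitz on symmetric matrices in Hilbert–Schmidt norm. Since $\tau\ge12$,

$$\|\min\{\Sigma_1,\tau\}-\Sigma_0\|_{\rm HS}^2\le C\tau^2p.$$

Let $k$ be the number of eigenvalues of $\Sigma_1$ above $\tau$. Then $\|\Sigma_1-\min\{\Sigma_1,\tau\}\|_{\rm HS}^2\le k\tau^4$, so it suffices to show $k\le Cp/\sqrt\tau$.

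Let $f$ and $g$ be the marginal densities of $\mu_{P,\theta^*}$ and $\mu_{P,\theta}$ on the span of these $k$ eigenvectors, with the origin placed at the mean of $f$. The number $p$ is the sum of the two relative entropies between the full laws, so $\mathrm{KL}(g\|f)\le p$. Jensen's inequality and the covariance bound give $-\log f(0)\le\mathsf h(f)\le Ck$.

For $u\in(0,1)$, logconcavity gives $f(ux)\ge f(x)^uf(0)^{1-u}$, whence $\int f^u\le(C/u)^k$. The Gibbs variational inequality and Theorem 2.1(ii) now yield

$$u\,\mathrm{KL}(g\|f)\ge(1-u)\mathsf h(g)-\log\int f^u\ge k\Big[(1-u)\log\frac{\sqrt\tau}{C}-\log\frac Cu\Big].$$

Take $u=C'/\sqrt\tau$ with $C'$ a large constant. For large $\tau$ the bracket is at least one, so $k\le up$. $\square$

**Theorem 3.2** (Only the mean error survives). *Let $\beta'\le\beta$ be a fixed negative power of $\sigma$. Suppose that $(\theta,\theta^*)$ has Poincaré constant at most $C\sigma^{-2}$, and that $\theta^*$ is within total variation $C\beta'$ of typical. With $h=\theta-\theta^*$,*

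$$\big(\mathbb E|\mathsf R_P(\theta)-\mathsf R_P(\theta^*)|_P^2\big)^{1/2}\le|\mathbb Eh|_{P^{-1}}+C\eta\sigma\|h\|_2+C\iota,\qquad \iota=\tau^3\sqrt d\,(\beta')^{1/4}.$$

*Proof.* Put $z=m(\theta)-m(\theta^*)$ and $p=\mathbb E\langle h,z\rangle$. By (4), the left side is at most $\sqrt p$, and so is $|\mathbb Ez|_P$.

We first show that $z$ is nearly deterministic. Let $z'=z-\Sigma(\theta^*)h$. By symmetry of the third moment tensor,

$$\partial_\theta z'=\Sigma(\theta)-\Sigma(\theta^*),\qquad \partial_{\theta^*}z'=-\Sigma'(\theta^*)[h].$$

On the event $\Sigma(\theta^*)\preceq12I$, Lemma 3.1 and (5) bound the squared Hilbert–Schmidt norms of these matrices by $C\tau^{7/2}\langle h,z\rangle$ and $C|h|^2$. Also $|\Sigma(\theta^*)h|\le12|h|$ on this event.

The complement has probability at most $C\beta'$ by Lemma 2.2. There the three bounds become $n\tau^4$, $C\tau^6|h|^2$, and $\tau^2|h|$. The Poincaré inequality gives $\|h\|_4\le C(\|h\|_2+1)$, and (1) gives $\tau^3(\beta')^{1/4}\le1$. By Cauchy–Schwarz, the complement therefore contributes at most $C(\|h\|_2+\iota)$ to each of the three $L^2$ norms.

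Apply the Poincaré inequality to every coordinate of $z'$. Since $\sigma^{-1}\tau^{7/4}=\eta\sigma$,

$$\|z-\mathbb Ez\|_2\le C\big(\eta\sigma\sqrt p+\|h\|_2+\iota\big).$$

Consequently

$$p=\langle\mathbb Eh,\mathbb Ez\rangle+\mathbb E\langle h,z-\mathbb Ez\rangle\le\big(|\mathbb Eh|_{P^{-1}}+C\eta\sigma\|h\|_2\big)\sqrt p+C\big(\|h\|_2^2+\iota^2\big).$$

Solve for $\sqrt p$ and use $\eta\sigma\ge1$. $\square$

We apply the theorem through one operation. Given an observation matrix $A$, data $Y$, and a guess $\hat X$ of the unknown, define

$$\mathsf{Res}(A,Y,\hat X)=A\,\mathsf R_P\Big(\frac{A^\top Y}{\sigma^2}+\frac{\hat X+\tau G}{\tau^2}\Big),\qquad P=\frac{A^\top A}{\sigma^2}+\frac I{\tau^2}.$$

Only the observed linear statistics are returned.

**Corollary 3.3** (Resampling). *The map $\mathsf{Res}$ is $C$-Lipschitz in $(Y,\hat X)$ and $C\sigma$-Lipschitz in its own seed.*

*Suppose that $Y,\hat X,Y^*,\hat X^*$ are $C\sigma$-Lipschitz on a common seed, and that $(Y^*,\hat X^*)$ is close to $(AX+\sigma G,X)$ with $X\sim\mu$. Then $(Y^*,\mathsf{Res}(A,Y^*,\hat X^*))$ is close to $(AX+\sigma G,AX)$, and*

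$$\|\mathsf{Res}(A,Y,\hat X)-\mathsf{Res}(A,Y^*,\hat X^*)\|_2\le|\mathbb E(Y-Y^*)|+C\eta\big(\|Y-Y^*\|_2+\|\hat X-\hat X^*\|_2\big)+C\sigma^{-N}.$$

*Proof.* We have $|Ax|\le\sigma|x|_P$, $|A^\top y|_{P^{-1}}\le\sigma|y|$, and $|x|_{P^{-1}}\le\tau|x|$. These inequalities and (3) give the Lipschitz bounds.

For exact inputs the tilt is typical and the draw is a posterior sample. This gives the closeness statement.

The pair of tilts is $C/\sigma$-Lipschitz, and its difference $h$ satisfies

$$\sigma|\mathbb Eh|_{P^{-1}}\le|\mathbb E(Y-Y^*)|+\eta\|\hat X-\hat X^*\|_2,\qquad \sigma^2\|h\|_2\le C\big(\|Y-Y^*\|_2+\|\hat X-\hat X^*\|_2\big).$$

Apply Theorem 3.2 with $\beta'=\beta$. By (1), $\sigma\iota\le\sigma^{-N}$. $\square$

## 4 Annealing in constantly many phases

### 4.1 Cancelling a mean with symmetric noise

**Lemma 4.1** (Matched coefficients). *There are $a,a'\in\mathbb R^J$, depending only on $J$, such that $a_{J+1-l}=-a_l$, $\sum_l a_l'=-1$, and the following holds. If $Z_1,\dots,Z_J$ are independent copies of a centered logconcave vector in $\mathbb R^n$ with covariance at most $CI$, then*

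$$\sum_l a_lZ_l+\sigma G\quad\text{is close to}\quad\sum_l a_l'Z_l+\sigma G.$$

*Proof.* Put $p_j(c)=\sum_l c_l^j$. By the Vandermonde determinant, $(p_1,\dots,p_J)$ is a local diffeomorphism at $c=(-J/2,\dots,-1,1,\dots,J/2)$. Hence there is a short smooth path from this point along which $p_1$ decreases and $p_2,\dots,p_J$ are constant. After multiplying the path by a scalar, it runs from an antisymmetric vector $c(0)=a$ to a vector $c(1)=a'$ with $p_1(a')=-1$.

Define tensor-valued functions $T_j$ of $Z=Z_1$, starting from $T_1(z)=z$. By Theorem 2.1(i) and the Riesz representation theorem, applied entrywise, there is $T_{j+1}$ with

$$\mathbb E\big[(T_j-\mathbb ET_j)\,\phi(Z)\big]=\mathbb E\big[T_{j+1}\nabla\phi(Z)\big],\qquad\|T_{j+1}\|_2\le C\|T_j\|_2,$$

for all smooth Lipschitz $\phi$. Tensors carry the Hilbert–Schmidt norm.

Let $f(x)=\mathbb P(x+\sigma G\in E)$ for a Borel set $E$. Bessel's inequality for Hermite polynomials gives $\|\nabla^jf\|_{\rm HS}\le\sqrt{j!}\,\sigma^{-j}$. Put $S=\sum_l c_l(s)Z_l$. Iterating the preceding identity, and using $\mathbb ET_1=0$, gives

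$$\mathbb E\langle Z_l,\nabla f(S)\rangle=\sum_{j=2}^Jc_l^{j-1}\langle\mathbb ET_j,\mathbb E\nabla^jf(S)\rangle+c_l^J\,\mathbb E\langle T_{J+1}(Z_l),\nabla^{J+1}f(S)\rangle.$$

Multiply by $\dot c_l$ and sum over $l$. The terms with $2\le j\le J$ vanish because $\sum_l\dot c_lc_l^{j-1}=\dot p_j/j=0$. Therefore $|\frac{\mathrm d}{\mathrm ds}\mathbb Ef(S)|\le C\sqrt d\,\sigma^{-J-1}\le C\beta$. $\square$

Take independent copies $X_u$ of $X\sim\mu$, indexed by words $u$ of length $0,\dots,J$ over $\{1,\dots,J\}$. Let $\mathbf X=(X_u)$; its law is again a power of $\tilde\pi$. Define linear maps

$$W_i\mathbf X=\sum_{|u|=i}a_{u_1}\cdots a_{u_i}X_u,\qquad B_i=W_i+W_{i+1}\ \ (0\le i<J),\qquad B_J=W_J.$$

We also write $W_i$ for the random vector $W_i\mathbf X$. These vectors are independent, and they have three further properties.

- $W_{i+1}$ has the law of $\sum_l a_lW_i^{(l)}$, where the $W_i^{(l)}$ are independent copies of $W_i$.
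- Replacing the first letter $l$ of each nonempty word by $J+1-l$ is a permutation of the copies that sends $W_i$ to $-W_i$ for all $i\ge1$.
- $W_0=\sum_{i=0}^J(-1)^iB_i$.

**Lemma 4.2** (Decay along the chain). *Let $S=AW_0+\sigma G$ and $Y_i=B_i\mathbf X+\sigma G_i$. Draw $W_J'$ from the conditional law of $W_J$ given $\mathcal Y=(Y_1,\dots,Y_{J-1})$, using independent randomness. Then $(S,Y_0,\mathcal Y,W_J')$ is close to $(S,Y_0,\mathcal Y,W_J)$.*

*Proof.* Let $\Theta=W_1+\sigma G_0$. The pair $(S,Y_0)$ is a function of $\Theta$ and of variables independent of $(\Theta,\mathcal Y,W_J)$. It therefore suffices to prove the claim with $\Theta$ in its place.

Let $\mathcal F_i$ be generated by $\Theta,Y_1,\dots,Y_{i-1}$, and put

$$\xi_i=\mathbb E[W_1\mid\mathcal F_i,W_i]-\mathbb E[W_1\mid\mathcal F_i].$$

The pair $(\mathcal F_{i+1},W_{i+1})$ carries the same information as $(\mathcal F_i,W_i+\sigma G_i,W_{i+1})$. Moreover, $W_{i+1}$ is independent of $(W_1,W_i,G_i,\mathcal F_i)$. Hence $\xi_{i+1}$ equals $\mathbb E[\xi_i\mid\mathcal F_i,W_i+\sigma G_i]$ minus its conditional mean given $\mathcal F_{i+1}$.

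By Lemma 2.2, $\operatorname{Cov}(W_i\mid\mathcal F_i)\preceq CI$ outside probability $e^{-\sigma^2/C}$. Also $\|\xi_i\|_4\le C\sqrt d$. Theorem 2.1(i) and (iv), applied conditionally on $\mathcal F_i$, give

$$\|\xi_{i+1}\|_2\le C\sigma^{-1}\|\xi_i\|_2+C\sqrt d\,e^{-\sigma^2/C}.$$

Thus $\|\xi_J\|_2\le C\sqrt d\,\sigma^{1-J}$.

Let $f(w\mid\Theta,\mathcal Y)$ be the conditional density of $W_J$. Differentiating Bayes' formula gives $\nabla_\Theta\log f=\sigma^{-2}\xi_J$. Given $\mathcal Y$, the vector $\Theta$ is logconcave, and $\mathbb E\|\operatorname{Cov}(\Theta\mid\mathcal Y)\|_{\rm op}\le\sigma^2+Cd$. Apply the second inequality of Theorem 2.1(i) to $\Theta\mapsto f(w\mid\Theta,\mathcal Y)$ and integrate over $w$. Cauchy–Schwarz then bounds the total variation distance by

$$C\sqrt{\sigma^2+d}\;\sigma^{-2}\|\xi_J\|_2\le Cd\sigma^{-J}\le C\beta.\qquad\square$$

### 4.2 The recursion

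We define procedures $\mathsf D_j(A,S)$ that approximately sample $X\sim\mu$ given data $S\approx AX+\sigma G$. They are defined simultaneously for all powers $\mu$ of $\tilde\pi$.

The data are always supplied together with the procedure that generated them. An *independent copy* of a variable is obtained by repeating its entire computation, including that of $S$, with fresh randomness.

Set $\mathsf D_0(A,S)=0$. For $j\ge1$, pass to the enlarged unknown $\mathbf X$ and the observation matrices

$$\mathbf A_i=(AW_0,B_0,\dots,B_{i-1})\quad(0\le i\le J+1),\qquad\mathbf A_{\rm sym}=(B_1,\dots,B_{J-1}).$$

The procedure $\mathsf D_j(A,S)$ has four steps.

1. For $i=0,\dots,J-1$, compute $Z_i=W_i\,\mathsf D_{j-1}(\mathbf A_i,(S,Y_0,\dots,Y_{i-1}))$ and independent copies $Z_i^{(1)},\dots,Z_i^{(J)}$ of it. Set
$$Y_i=Z_i+\sum_l a_l'Z_i^{(l)}+\sigma G.$$
2. With $\mathbf Y=(S,Y_0,\dots,Y_{J-1})$, compute $\mathsf{Res}(\mathbf A_J,\mathbf Y,\mathsf D_{j-1}(\mathbf A_J,\mathbf Y))$. For $0\le i<J$, add fresh noise $\sigma G$ to its $B_i$ component and call the result $Y_i'$.
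3. Set $Y_J'=W_J\,\mathsf D_{j-1}(\mathbf A_{\rm sym},(Y_1',\dots,Y_{J-1}'))+\sigma G$.
4. With $\mathbf Y'=(S,Y_0',\dots,Y_J')$, compute $\mathsf{Res}(\mathbf A_{J+1},\mathbf Y',\mathsf D_{j-1}(\mathbf A_{J+1},\mathbf Y'))$. Return the alternating sum of its $B_0,\dots,B_J$ components.

We use only $j\le22N+11$. The number of operations, the number of copies of $\tilde\pi$, and the norms of all observation matrices are therefore bounded in terms of $N$.

The construction is equivariant. Let $O$ permute the copies of $\tilde\pi$ in $\mu$, and let $R$ be an orthogonal map of the data space. Then, jointly with $S$,

$$\mathsf D_j(RAO^{-1},RS)\overset{\rm law}=O\,\mathsf D_j(A,S). \tag{6}$$

This follows by induction on $j$. Apply $O$ to every $X_u$, $Y_i$, and $Y_i'$. That operation commutes with the scalar combinations $W_i$ and preserves the laws of $\mathbf X$ and of the Gaussian noises.

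For the analysis we compare $\mathsf D_j$ with an ideal procedure $\mathsf D_j^*$. It follows the same four steps, but its base case is allowed to subtract exact means.

**Lemma 4.3** (Ideal base case). *There is a map $\mathsf D_0^*(A,S)$, $C$-Lipschitz in $S$ and $C\sigma$-Lipschitz in its seed, such that $(S,\mathsf D_0^*(A,S))$ is close to $(S,X)$ when $X\sim\mu$ and $S=AX+\sigma G$.*

*Proof.* Put $P=(A^\top A+I)/\sigma^2$ and $X_0=0$. Define

$$\theta_l=\sigma^{-2}(A^\top S+X_l-u_l+\sigma G_l),\qquad X_{l+1}=\mathsf R_P(\theta_l).$$

Here $u_l$ is the deterministic vector $\mathbb EX_l$, computed for $S=AX+\sigma G$. For bounded $l$, the Lipschitz bounds follow from (3).

Define $X_l^*$ and $\theta_l^*$ with the same seeds, starting from $X_0^*=X$ and omitting $u_l$. Then $(S,X_l^*)$ has the law of $(S,X)$, and $\theta_l^*$ is typical. Since $\mu$ is centered, $\mathbb E(\theta_l-\theta_l^*)=0$.

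The pair $(\theta_l,\theta_l^*)$ is a $C/\sigma$-Lipschitz function of $X$ and the seeds. Its Poincaré constant is therefore at most $C\sigma^{-2}$, by Theorem 2.1(i) and tensorization. Theorem 3.2, with $\beta'$ so small that $\sigma\iota\le\beta$, gives

$$\|X_{l+1}-X_{l+1}^*\|_2\le C\eta\|X_l-X_l^*\|_2+C\beta.$$

After a bounded number of steps the error is at most $C\beta$. The fresh noise $\sigma G_l$ then makes $(S,\theta_l)$ close to $(S,\theta_l^*)$. Return $X_{l+1}$. $\square$

We also need a conversion from total variation to $W_2$. Suppose a $C\sigma$-Lipschitz vector $Z$ is close to a vector $Z'$ with $\|Z'\|_4\le C\sigma\sqrt d$. Concentration of $|Z|$ about its median, followed by a maximal coupling, gives

$$\|Z\|_4\le C\sigma\sqrt d,\qquad W_2(Z,Z')\le C\sigma\sqrt d\,\beta^{1/4}\le C\sigma^{-N}. \tag{7}$$

**Proposition 4.4** (Accuracy of the recursion). *Let $S,S^*$ be $C\sigma$-Lipschitz on a common seed, with $S^*$ close to $AX+\sigma G$. Put $\Delta_j=\sigma\sqrt d\,\eta^j+\sigma^{-N}$.*

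*(a) Both $\mathsf D_j$ and $\mathsf D_j^*$ are $C$-Lipschitz functions of their data and its independent copies, and are $C\sigma$-Lipschitz in their remaining seeds.*

*(b) $(S^*,\mathsf D_j^*(A,S^*))$ is close to $(AX+\sigma G,X)$.*

*(c) $\|\mathsf D_j(A,S)-\mathsf D_j^*(A,S^*)\|_2\le C(\Delta_j+\|S-S^*\|_2)$.*

*Proof.* Part (a) follows by composition from Corollary 3.3 and Lemma 4.3. For $j=0$, part (b) is Lemma 4.3, and part (c) follows from (7). Let $j\ge1$ and assume the proposition for $j-1$. A star marks a variable of the ideal run.

*Proof of (b).* Call the data *correct* if their joint law is close to that of the corresponding noisy observations of $\mathbf X$.

Suppose $(S^*,Y_0^*,\dots,Y_{i-1}^*)$ is correct. By induction, these data together with $Z_i^*$ are close to the true data together with $W_i$. The independent copies of $Z_i^*$ are close to independent copies of $W_i$. Lemma 4.1 replaces $\sum_l a_l'W_i^{(l)}+\sigma G$ by $W_{i+1}+\sigma G$, so the data remain correct when $Y_i^*$ is appended.

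Step 2 preserves correctness by induction and Corollary 3.3. Step 3 preserves it by induction and Lemma 4.2. Step 4 then gives (b), because the alternating sum of the $B_i$ is $W_0$.

*Proof of (c).* Put $E=\|S-S^*\|_2$. By induction, every variable in Step 1, and the guess in Step 2, differs from its ideal counterpart by at most $C(\Delta_{j-1}+E)$ in $L^2$. Since $1+\sum_l a_l'=0$, we have exactly

$$\mathbb EY_i=\mathbb EY_i^*=0.$$

Thus $|\mathbb E(\mathbf Y-\mathbf Y^*)|\le E$. Corollary 3.3 and the inequality $\eta\Delta_{j-1}\le\Delta_j$ give

$$\|Y_i'-Y_i'^*\|_2\le C(\Delta_j+E)\qquad(0\le i<J). \tag{8}$$

In Step 3, induction gives only $\|Y_J'-Y_J'^*\|_2\le C(\Delta_{j-1}+E)$. The mean error is smaller, as we now show.

Let $\mathcal Y$ have exactly the law of $\mathbf A_{\rm sym}\mathbf X+\sigma G$, which is symmetric. Apply (6) with $R=-I$ and with the permutation that negates $W_1,\dots,W_J$. It shows that $W_J\mathsf D_{j-1}(\mathbf A_{\rm sym},\mathcal Y)$ is symmetric, and hence has mean zero.

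By (7) and (8), the actual data $(Y_1',\dots,Y_{J-1}')$ can be coupled with $\mathcal Y$ at $L^2$ distance $C(\Delta_j+E)$. Couple their independent copies in the same way. Part (a) then gives $|\mathbb EY_J'|\le C(\Delta_j+E)$. Also $|\mathbb EY_J'^*|\le C\sigma^{-N}$ by (7).

Therefore $|\mathbb E(\mathbf Y'-\mathbf Y'^*)|\le C(\Delta_j+E)$. The data and the guess in Step 4 have $L^2$ errors at most $C(\Delta_{j-1}+E)$. A second application of Corollary 3.3 proves (c). $\square$

*Proof of Theorem 1.3.* Take $\mu=\tilde\pi$, no data, and $j=22N+11$. Let $\hat X$ be the output of $\mathsf D_j$. By Proposition 4.4, $\hat X$ is within $L^2$ distance $C\sigma^{-N}$ of a vector whose law is close to $\tilde\pi$. Hence $Y=\hat X+\sigma G$ is within total variation $C\sigma^{-N}$ of $\pi*N(0,(\sigma^2+1)I)$. Return a draw from $\pi_{P,PY}$ with $P=(\sigma^2+1)^{-1}I$. This posterior draw maps that convolution to $\pi$.

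The bounds on $m$ and $P$ follow from the construction and (2). By Proposition 4.4(c) and (7), all data and guesses have $L^2$ norm at most $C\sigma\sqrt d$. Each $|\theta|_{P^{-1}}$ is therefore $C$-Lipschitz with mean at most $C\sqrt d$, and the substitution (2) does not increase it. By Gaussian concentration, all these quantities are at most $C\sqrt{d+\log\sigma}$ except with probability $C\sigma^{-N}$. In the exceptional case, stop and return zero. $\square$

## 5 Restricted Gaussians from a cold start

The notation of this section is independent of Sections 2–4, and its constants are universal.

**Theorem 5.1** (Gaussian in a convex body). *Let $K\subset\mathbb R^n$ be a convex body with $B(0,r)\subseteq K\subseteq B(0,R)$, where $r\le1\le R$. Let $y\in\mathbb R^n$ and $b\ge n$ satisfy*

$$\langle y,x\rangle\le b+|x|^2/4\qquad(x\in K). \tag{9}$$

*The restriction $\nu$ of $N(y,I)$ to $K$ can be sampled to total variation $\varepsilon$ with $\widetilde O(b/r)$ expected separation queries, or with $\widetilde O(nb/r)$ expected membership queries. The suppressed factors are polylogarithmic in $bR/(r\varepsilon)$.*

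### 5.1 The chain

Let $\|\cdot\|_K$ be the gauge of $K$. Put $\alpha=10^{-4}$ and

$$\Gamma=C_1b,\qquad L=\Gamma/r,\qquad U(x)=\Gamma(\|x\|_K-1)_+,\qquad q(x)=\langle y,x\rangle-|x|^2/2,$$

where $C_1$ is a large constant. The function $U$ is convex and $L$-Lipschitz.

Choose $w>0$ so that $\kappa:=w\sqrt n\,(L+R)\le\alpha/(8n)$. With $\zeta,\zeta'$ independent and uniform on $[-w,w]^n$, define

$$\tilde U(x)=\mathbb E\,U(x+\zeta),\qquad g(x)=\nabla U(x+\zeta)+\frac{\zeta'}{1+|x|},\qquad \mu\propto e^{q-\tilde U}.$$

Then $U\le\tilde U\le U+\kappa$ and $\mathbb Eg=\nabla\tilde U$. The two small noises serve only to make $g$ computable from the oracle.

The chain alternates two moves.

1. *Flight.* Draw $v\sim N(0,I)$. For an independent exponential time of mean $T=10$, follow $\dot x=v$, $\dot v=y-x$, interrupted by bounces. The bounces have generator
$$F\mapsto\mathbb E_g\Big[\langle v,g\rangle_+\Big(F\big(x,\,v-2\tfrac{\langle v,g\rangle}{|g|^2}g\big)-F(x,v)\Big)\Big].$$
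2. *Radial move.* Resample $|x|$ from its conditional law under $\mu$ given $x/|x|$.

The flight is the Boomerang process with a bounded unbiased gradient estimator, and it preserves $\mu\otimes N(0,I)$ [1]. Both moves therefore preserve $\mu$, and they preserve any bound $\rho\le M\mu$ on the current law $\rho$.

The wall adds little mass on any ray. For $z\in\partial K$, let $\ell(s)=(n-1)\log s+q(sz)$. This function is concave, and (9) gives $s\ell'(s)\le2b$ for $s\le1$. Hence

$$\int_0^1e^{\ell}\,\mathrm ds\ge\frac{e^{\ell(1)}}{2b+1},\qquad\int_1^\infty e^{\ell(s)-\frac23\Gamma(s-1)}\,\mathrm ds\le\frac{e^{\ell(1)}}{\frac23\Gamma-2b}.$$

For large $C_1$ we obtain the following comparison, where masses are computed in polar coordinates.

(R) *On every ray, the masses of $e^{q-\tilde U}$ and $e^{q-2\tilde U/3}$ are within a factor $e^{\pm\alpha}$ of the mass of $e^q\mathbf 1_K$.*

In particular, $\mu(K)\ge e^{-2\alpha}$ and $\mathrm{KL}(\nu\|\mu)\le2\alpha$.

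Start a flight from $\rho\le M\mu$, and write $\overline{\mathbb E}$ for expectation at its end. For the exponential time, Dynkin's formula reads $\overline{\mathbb E}F-\mathbb E_{\rm start}F=T\,\overline{\mathbb E}\mathcal AF$, where $\mathcal A$ is the generator of the flight. Let $\psi$ be smooth with bounded Hessian. Apply the formula first to $F=\psi(x)$ and then to $F=\langle v,\nabla\psi(x)\rangle$, whose initial mean is zero. This gives

$$\frac{\overline{\mathbb E}\psi-\mathbb E_\rho\psi}{T^2}=\overline{\mathbb E}\Big[\langle\nabla^2\psi\,v,v\rangle+\langle y-x,\nabla\psi\rangle-2\frac{\langle v,g\rangle_+^2}{|g|^2}\langle g,\nabla\psi\rangle\Big]. \tag{10}$$

All terms are integrable because the law of $(x,v)$ is at most $M\mu\otimes N(0,I)$ at all times.

### 5.2 Entropy contraction

**Lemma 5.2** (One round). *Let $\rho\le M\mu$ and $H=\mathrm{KL}(\rho\|\mu)$. After one flight and one radial move, the relative entropy is at most $0.7H+5\alpha$.*

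*Proof.* Let $\bar\rho$ be the law of $x$ after the flight. Let $\mathcal D$ be the average relative entropy of the conditional law of $v$ given $x$ with respect to $N(0,I)$. Put

$$Z_K=\int_Ke^q,\qquad\mathcal I=\overline{\mathbb E}[\log\bar\rho-q]+\log Z_K.$$

Data processing, the chain rule, and (R) give

$$\mathcal D+\mathcal I+\overline{\mathbb E}\tilde U\le H+\alpha. \tag{11}$$

We also have $\mathcal D\le H$, and hence $\overline{\mathbb E}|v|^2\le4H+2n$.

Let $S=\nabla\varphi$ be the Brenier map from $\bar\rho$ to $\nu$, with $\varphi$ convex on $\mathbb R^n$ and $\partial\varphi\subseteq K$. Put $\psi=|x|^2/2-\varphi$. For any $z\in K$, convexity gives $\langle\nabla U(x+\zeta),x+\zeta-z\rangle\ge0$, so $\langle g,x-z\rangle\ge-\kappa$.

Apply (10) with a mollification of $\varphi$, whose gradient still lies in $K$. The bounce term is at most $2\kappa\overline{\mathbb E}|v|^2\le\alpha(H+1)$. As the mollification is removed, its Hessian converges almost everywhere to the Alexandrov Hessian $\nabla S\succeq0$. Fatou's lemma gives

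$$\frac{\overline{\mathbb E}\psi-\mathbb E_\rho\psi}{T^2}\le\overline{\mathbb E}\big[|v|^2-\langle\nabla S\,v,v\rangle+\langle y-x,x-S\rangle\big]+\alpha(H+1). \tag{12}$$

We bound the right side of (12). Let $\Theta=\overline{\mathbb E}[vv^\top\mid x]$. The Gaussian maximum-entropy bound gives $\overline{\mathbb E}[\operatorname{tr}\Theta-n-\log\det\Theta]\le2\mathcal D$. Also $\operatorname{tr}(\Theta\nabla S)\ge n+\log\det\Theta+\log\det\nabla S$. Therefore

$$\overline{\mathbb E}\big[|v|^2-\langle\nabla S\,v,v\rangle\big]\le2\mathcal D-\overline{\mathbb E}\log\det\nabla S.$$

Concavity of $q$ gives $\langle y-x,x-S\rangle\le q(x)-q(S)$. The Monge–Ampère equation $\bar\rho=Z_K^{-1}e^{q(S)}\det\nabla S$ holds $\bar\rho$-almost everywhere [22]. Thus the right side of (12) is at most $2\mathcal D-\mathcal I+\alpha(H+1)$.

For the left side, convexity of $\varphi$ gives $\psi(x')-\psi(x)\le\frac12|x'-S(x)|^2$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the strongly logconcave law $\mu$ [25] then gives

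$$\mathbb E_\rho\psi-\overline{\mathbb E}\psi\le\tfrac12W_2^2(\rho,\nu)\le2H+4\alpha.$$

With $T=10$ we conclude that $\mathcal I\le2\mathcal D+0.03H+2\alpha$. Combining this with (11),

$$\mathcal I+\tfrac23\overline{\mathbb E}\tilde U\le0.7H+2\alpha.$$

The left side is the relative entropy of $\bar\rho$ with respect to the measure $Z_K^{-1}e^{q-2\tilde U/3}$. By (R), the angular marginal of that measure is at most $e^{3\alpha}$ times the angular marginal of $\mu$. After the radial move, the relative entropy equals that of the angular marginals. Data processing completes the proof. $\square$

### 5.3 Query complexity

*Proof of Theorem 5.1.* We bound the number of rounds, the number of bounces, and the cost of simulating them.

*Number of rounds.* Start from the uniform law on $B(0,r)$, where $|q|\le2b$. Extending (9) along rays gives

$$\langle y,x\rangle\le b+U(x)/2+|x|^2/4\qquad(x\in\mathbb R^n).$$

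Hence $q-\tilde U\le b-U/2-|x|^2/4$. Put $\bar b=b\log(2n/r)$. These two bounds show that the initial law is at most $M\mu$ with $\log M\le C\bar b$, and that $\log\mathbb E_\mu e^{U/2+|x|^2/8}\le C\bar b$. By the entropy inequality, at the start and at the end of every flight,

$$\mathbb E\big[|x|^2+|v|^2+\langle y,x\rangle_+\big]\le C\bar b. \tag{13}$$

By Lemma 5.2 and Pinsker's inequality, $O(\log\log(M/\varepsilon))$ rounds bring any law bounded by $(M/\varepsilon)\mu$ within total variation $1/4$ of $\mu$. If $\rho\le M\mu$ is at distance $t\ge\varepsilon$ from $\mu$, write $\rho-\mu=t(\rho_+-\rho_-)$ with probability measures $\rho_\pm\le(M/\varepsilon)\mu$. The same number of rounds halves $t$. Thus polylogarithmically many rounds give error $\varepsilon$.

Repeat the run until the output lies in $K$. This takes $O(1)$ runs in expectation, and $\mu(\cdot\mid K)$ is within $\kappa$ of $\nu$.

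*Number of bounces.* Homogeneity of the gauge gives $\langle g,x\rangle\ge\Gamma\mathbf 1_{\{x+\zeta\notin K\}}-\kappa$. Use (10) with $\psi=|x|^2/2$, together with (13):

$$\overline{\mathbb E}\Big[\frac{\langle v,g\rangle_+^2}{|g|^2}\mathbf 1_{\{x+\zeta\notin K\}}\Big]\le\frac{C\bar b}{\Gamma}=\widetilde O(1).$$

Always $|g|\le2L$, and $|g|\le\kappa$ almost surely when $x+\zeta\in K$. The expected number of bounces in a flight is therefore $T\,\overline{\mathbb E}\langle v,g\rangle_+=\widetilde O(L)$.

*Locating the bounces.* Bisection along a ray evaluates $U$ to any accuracy with logarithmically many membership queries. The energy $\mathcal E=|x-y|^2+|v|^2$ is constant during a flight. Put $c=L(1+\sqrt{\mathcal E})$. Since $|y|\le2b/r$, the bound (13) gives $\mathbb E c=\widetilde O(L^2)$.

Let $x(t)$ be the bounce-free trajectory from the current state. For every $\zeta$, the function $U(x(t)+\zeta)+ct^2/2$ is convex. Indeed, $U$ is a supremum of affine functions of slope at most $L$, and $|\ddot x|\le\sqrt{\mathcal E}$.

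Choose the largest $s\in\{2^{-i}c^{-1/2}:i\ge0\}$ for which $U(x(2s))-U(x(s))$, evaluated to accuracy one, is at most three. Every $s\le1/c$ passes this test. Convexity gives

$$\langle v,g\rangle\le 6/s+w\sqrt{n\mathcal E}\quad\text{on }[0,s],$$

for every outcome of $g$. The process can thus be simulated by Poisson thinning until time $s$ or the first bounce. The term $6/s$ costs $O(1)$ expected draws of $g$ per segment. The other term costs $\widetilde O(1)$ expected draws per flight.

To count segments, let $t_1$ be the time at which the bounce-free trajectory accumulates one unit of integrated bounce rate, or $c^{-1/2}$ if that is smaller. The derivative of $\tilde U(x(t))$ is at most the bounce rate. Hence $U$ increases by at most two on any subinterval of $[0,t_1]$, and the test is passed whenever $2s$ is at most the time remaining until $t_1$.

In the absence of a bounce, each segment therefore covers a quarter of that remaining time, and it has length at least $1/(2c)$. After $O(\log c)$ segments, either $t_1$ is reached or a bounce occurs. The expected integrated rate equals the expected number of bounces. A flight thus has $\widetilde O(L)$ segments in expectation.

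*Drawing $g$.* We use the smoothing argument of [18]. Let $z=x+\zeta$. Bisection along the ray through $z$, with a separating hyperplane at the last infeasible point, gives a $\gamma$-subgradient of $U$ at $z$. The cost is logarithmic in $L(1+|z|)/\gamma$. If $U(z)\le\gamma$, the zero vector serves.

For any $s>0$, the $i$th coordinate of a $\gamma$-subgradient lies in

$$\Big[\frac{U(z)-U(z-se_i)-\gamma}s,\ \frac{U(z+se_i)-U(z)+\gamma}s\Big].$$

So do $\partial_iU(z)$ and the forward difference quotient computed from values of accuracy $\gamma/2$. Computing all $n$ such quotients takes $\widetilde O(n)$ membership queries.

Since $\partial_i^2\tilde U\le L/w$, the expected length of the interval is at most $sL/w+2\gamma/s$. After the noise $\zeta'/(1+|x|)$ is added, either estimate is within total variation

$$(1+|x|)\,\frac nw\Big(\frac{sL}w+\frac{2\gamma}s\Big)$$

of $g(x)$. Choosing first $s$ and then $\gamma$ makes this inverse-polynomially small at logarithmic cost.

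Finally, replacing $\tilde U$ by $U$ in the radial move changes its law by at most $\kappa$. The resulting one-dimensional density is determined by one gauge value, which we compute to inverse-polynomial accuracy. Take $w$ and all tolerances inverse-polynomially small, and stop the run at a sufficiently large polynomial query budget. The implemented and exact runs then agree except with probability $O(\varepsilon)$, and the expected cost is unchanged up to a constant. Rescaling $\varepsilon$ finishes the proof. $\square$

## 6 Cold-start consequences and comparisons

*Proof of Theorem 1.1.* Take $N=\lceil2/\delta\rceil$ and $\sigma=C_\delta(d/\varepsilon)^{1/N}$, with $C_\delta$ large enough that the error in Theorem 1.3 is at most $\varepsilon/2$. It remains to implement each draw to accuracy $\varepsilon'=\varepsilon/C_\delta$.

Consider a draw with parameters $(P,\theta)$ in dimension $n=md$. In the coordinates $z=P^{1/2}x$, its density is proportional to $e^{-F(z)+\langle y,z\rangle-|z|^2/2}$, where

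$$y=P^{-1/2}\theta,\qquad F(z)=\sum_{i=1}^m\big(V(x_i)-V(0)\big).$$

The ground-set condition gives $F\ge-10n$ everywhere. It also gives $F\le10n$ on $B(0,r')$, where $r'=r/(2\sigma^{12/11})$. Put

$$b=C\big(|y|^2+n\log(2n/r')+\log(1/\varepsilon')\big).$$

The target is the $z$-marginal of

$$\mathbf 1_{\{F(z)\le b(t+1)\}}\,e^{-bt+\langle y,z\rangle-|z|^2/2}\,\mathrm dz\,\mathrm dt. \tag{14}$$

Bound the normalizing constant of the target from below by integrating over $B(0,r')$. This shows that the event $\{F>b\}\cup\{|z|>\sqrt b\}$ has probability $O(\varepsilon')$. Given $z$, the variable $b(t+1)-F(z)$ is a standard exponential. Hence (14) has mass $1-O(\varepsilon')$ in the convex body

$$K=\{(z,t):F(z)\le b(t+1),\ t\le1,\ |z|\le\sqrt b\}.$$

This body contains the ball of radius $r'$ about the origin, and $t\ge-2$ on it. A separation query to $K$ costs $m$ first-order queries, and a membership query costs $m$ evaluations. Condition (9) holds with center $(y,-b)$ and parameter $3b$.

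Apply Theorem 5.1, and accept its output with probability $e^{(t^2-4)/2}\ge e^{-2}$. This removes the Gaussian factor in $t$ and yields (14) restricted to $K$.

Since $|y|^2\le C(d+\log\sigma)$, each draw costs $\widetilde O(d\sigma^{12/11}/r)$ first-order queries, or $O(d)$ times as many evaluations. Finally, $\sigma^{12/11}\le C_\delta(d/\varepsilon)^{6\delta/11}$, and the remaining part of $(d/(r\varepsilon))^\delta$ absorbs the logarithms. $\square$

*Proof of Proposition 1.2.* Let $o_1,\dots,o_d$ be a Haar-random orthonormal basis, and let

$$K=\{x:|\langle o_i,x\rangle|\le\sqrt3\text{ for all }i\}.$$

This body is centered and isotropic. At an infeasible point, the oracle returns the violated normal $\pm o_i$ of least index.

Truncate the algorithm at $k$ queries, where $k$ is ten times its expected-query bound. We may assume $k\le d/12$. For large $d$, with probability at least $1/2$ the output $x$ lies in $K$ and satisfies $|x|^2\ge d/2$.

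Fix the internal randomness. Also fix one of the $(2d+1)^k$ patterns that record, for each query, feasibility or the signed index returned. When the algorithm is answered according to this pattern, its output depends only on the at most $k$ basis vectors named in it.

A successful output must have squared norm at least $d/2-3k\ge d/4$ in the orthogonal complement of those vectors. Conditionally on the named vectors, its coordinates along the other basis vectors are uniform on a sphere of radius at least $\sqrt d/2$. Represent these coordinates by a normalized Gaussian vector $G$. They can all be at most $\sqrt3$ in absolute value only if $|G|>2\sqrt d$ or $\|G\|_\infty\le4\sqrt3$. This has probability at most $2e^{-cd}$.

A union bound over patterns gives $2(2d+1)^ke^{-cd}\ge1/2$, so $k=\Omega(d/\log d)$. $\square$

For centered isotropic targets with $r=1$ and inverse-polynomial accuracy, the first-order query complexity is therefore $d^{1+o(1)}$. The evaluation complexity is at most $d^{2+o(1)}$, compared with $\widetilde O(d^{2.5})$ in [10, 15]. Vempala has proved a nearly quadratic membership-query lower bound for sampling convex bodies [26]. We do not claim that it applies to the exactly isotropic subclass.

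**Limitations.** Our guarantee is in total variation with accuracy dependence $\varepsilon^{-\delta}$, whereas [10] gives Rényi guarantees with logarithmic dependence. The constant $C_\delta$ grows rapidly as $\delta$ decreases, so the theorem identifies an exponent and does not supply a practical algorithm.

The covariance need not be scalar, but a bound on it must be given, and we do not address rounding. Some knowledge of the mean is also required, although it need not be exact. If $\pi$ has mean $m_0$, then by (3) every output of $\mathsf{Res}$ moves by at most $C|m_0|$ relative to the run for the centered law. The error in Theorem 1.3 then increases by at most $C|m_0|/\sigma$.
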